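\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\operatorname{E}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Normal}{\operatorname{N}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\distr}{\stackrel{d}{\to}}
\newcommand{\prob}{\stackrel{\P}{\to}}
\newcommand{\op}{o_{\P}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}

\title{Conditional prediction error of the chain ladder under large exposure: beyond Poisson claim counts}
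\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Engler and Lindskog found the large exposure limit of the conditional mean squared error of the chain ladder predictor for Poisson claim counts and claims settled by one payment whose size is independent of its delay. We remove these restrictions. Claims are i.i.d.\ square integrable vectors of cumulative payments, with positive means and a positive probability of no payment before the last development year. Claim counts are independent and of the order of the exposure. If payments are nonnegative, the count distributions are otherwise arbitrary; for signed payments we assume uniform integrability. We obtain an asymptotic representation of the conditional mean squared error and explicit limit laws for renewal counts and for mixed Poisson counts with a mixing density. When the one-step development residuals are uncorrelated, the mean of every limit, given the risk levels, is Mack's formula. We also give a necessary and sufficient condition for Mack's conditional mean and variance assumptions to hold asymptotically. For single payments that have a density and are independent of the delay, it fails for Poisson counts and holds for negative binomial counts with fixed shape.
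\end{abstract}

\noindent{\bf Keywords}: claims reserving, chain ladder, large exposure asymptotics, overdispersion

\section{Introduction}

An insurer must hold reserves for future payments on accidents that have already occurred. The usual data for this task are cumulative payments, arranged by accident year and development year in a run-off triangle. The chain ladder method completes the triangle by multiplying the latest entry of each row by estimated development factors. Since the reserve is set after the triangle has been seen, its accuracy is measured by the mean squared error of prediction conditional on the triangle.

Mack \cite{Mack} derived the standard estimator of this quantity from assumptions on conditional means and variances. These assumptions concern aggregate payments, and it is not evident which portfolios of individual claims satisfy them. The Poisson model of Renshaw and Verrall \cite{RV} reproduces the chain ladder predictor but violates them; see Mack and Venter \cite{MV}. Engler and Lindskog \cite{EL} showed that Mack's estimator can nevertheless be motivated in a compound Poisson model with independent claim sizes and delays. As the exposure grows and the size of the triangle stays fixed, the standardized conditional mean squared error converges in distribution, and Mack's estimator is a plug-in estimator of the mean of the limit. They also treat the estimation error for general counts. Their result on the full conditional error, however, rests on the independence of past and future payments in the Poisson case.

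For other counts, past payments carry information about the number of claims still to come. Norberg \cite{Norberg} studied prediction from individual claims data with unobserved risk characteristics. Matsui and Mikosch \cite{MM} and Jessen et al.\ \cite{JMS} studied predictors in Poisson cluster models, the latter including their approximate linearity and their relation to the chain ladder. For triangles of claim numbers, Verrall \cite{Verrall} obtained conditional moments of chain ladder form from a negative binomial recursion, which corresponds to an improper prior for the level of each row. Recent treatments of Poisson--gamma hierarchies are Van Oirbeek and Verdonck \cite[Theorem 3.2]{VV} and Van Oirbeek \cite[Proposition 2.4]{VO}, where the posterior is explicit if claim numbers are observed. Steinmetz and Jentsch \cite{SJ} consider different asymptotics, in which Mack's model is assumed and the triangle grows.

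Our main contribution is to determine the large exposure behaviour of the conditional mean squared error, given payments only, with no parametric assumption on counts or claims. The assumptions are (EM1)--(EM4) below: i.i.d.\ square integrable claims with positive mean cumulative payments, some claims remaining unpaid until the last development year, independent counts of the order of the exposure, and nonnegative payments or uniformly integrable normalized counts. The results are as follows.
\begin{itemize}
\item The conditional error has an asymptotic representation in terms of a scalar problem: estimating the square root of the claim count from one observation with Gaussian noise (Theorems \ref{thm:moments} and \ref{thm:msep}). This gives explicit limit laws, which include that of \cite{EL} (Theorem \ref{thm:limit}).
\item Given the risk levels of the accident years, all subsequential limits have the same mean, whatever the count distributions. If the one-step development residuals are uncorrelated, this mean is Mack's formula (Theorem \ref{thm:msep}).
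\item The asymptotic versions of Mack's two conditional moment assumptions are equivalent, and we characterize when they hold (Theorem \ref{thm:iff}). For single payments that have a density and are independent of the delay, they hold exactly when the law of the square root of the claim count is asymptotically invariant under shifts (Corollary \ref{cor:single}).
\end{itemize}

The proofs use several known ideas. Normal limits for one sum conditioned on another are classical under lattice or smoothness assumptions; see Holst \cite{Holst} and Janson \cite{Janson}. We prove the form we need as an auxiliary lemma, using the Hoeffding decomposition in the spirit of Efron and Stein \cite{ES} and Dembo et al.\ \cite{DKS}. Transferring a likelihood expansion to aggregated data is an idea studied by Le Cam and Yang \cite{LY}. The step specific to our problem is an approximation of the posterior law of the claim count that is valid for arbitrary count distributions (Lemma \ref{lem:posterior}).

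Section \ref{sec:model} describes the model and Section \ref{sec:mack} recalls Mack's assumptions and estimator. The results are stated in Section \ref{sec:results}, illustrated in Section \ref{sec:numerical} and proved in Section \ref{sec:proofs}. Statements in \cite{EL} are numbered as in its arXiv version.

\section{The model}\label{sec:model}

There are $T\geq 2$ accident years and $T$ development years, and $\alpha\geq1$ measures exposure. Accident year $j$ has $M_j^\alpha$ claims. Its $k$th claim is a vector $X_{j,k}\in\R^T$, where $X_{j,k}(s)$ is the amount paid in development years $1,\dots,s$. Thus
\[
C^\alpha_{j,s}=\sum_{k=1}^{M^\alpha_j}X_{j,k}(s).
\]
The {\bf extended model} consists of the following assumptions.
\begin{itemize}
\item[(EM1)] The $X_{j,k}$ are independent copies of a vector $X$ with $\E[|X|^2]<\infty$, $\mu_s=\E[X(s)]>0$ for all $s$, and $\P(X(1)=\dots=X(T-1)=0)>0$.
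\item[(EM2)] For each $\alpha$, the counts $M^\alpha_1,\dots,M^\alpha_T$ and the array $(X_{j,k})$ are independent.
\item[(EM3)] For each $j$, $M^\alpha_j/\alpha\distr\Lambda_j$, where the risk level $\Lambda_j\in(0,\infty)$ may be random.
\item[(EM4)] Either $X(s)\geq0$ for all $s$, or $(M^\alpha_j/\alpha)_{\alpha\geq1}$ is uniformly integrable for each $j$.
\end{itemize}
We write $M^\alpha$ and $\Lambda$ for the vectors of counts and risk levels. Limits are taken as $\alpha\to\infty$, and all results also hold along subsequences. An expression is set to zero if one of its denominators is not positive, which happens with probability tending to zero.

\subsection{One payment per claim}

The \emph{general model} of \cite{EL} has
\begin{align}\label{eq:single}
X(s)=ZI\{D\leq s\},\qquad \E[Z^2]<\infty,\qquad \E[ZI\{D=s\}]>0\quad(1\leq s\leq T),
\end{align}
where $Z$ is the claim size and $D\in\{1,\dots,T\}$ the delay. It assumes (EM2) and that $M_j^\alpha/\alpha$ converges a.s.\ to a positive constant. It therefore satisfies (EM1)--(EM3), and also (EM4) if $Z\geq0$. In the \emph{special model} of \cite{EL} the counts are, in addition, homogeneous Poisson processes in $\alpha$, and $D$ and $Z$ are independent. This model always satisfies (EM4).

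\subsection{Diffuse claim counts}

For real random variables, or their laws, let $\dBL(W,W')=\sup_\psi|\E[\psi(W)]-\E[\psi(W')]|$, where $|\psi|\leq1$ and $\psi$ has Lipschitz constant at most $1$. We call the counts $(M_j^\alpha)$ {\bf diffuse} if
\begin{align}\label{eq:diffuse}
\dBL\Big(\sqrt{M_j^\alpha}+x,\sqrt{M_j^\alpha}\Big)\to0\quad\text{for every }x\in\R.
\end{align}
Counts with fluctuations of order $\sqrt\alpha$, such as Poisson counts, are not diffuse. Their square roots are tight after centering, and no probability law is shift invariant. A random risk level changes this.

\begin{proposition}\label{prop:mixed}
Suppose that $\Lambda_j>0$ has a density and that, given $\Lambda_j$, the count $M_j^\alpha$ is Poisson with mean $\alpha\Lambda_j$. Then $(M_j^\alpha)$ is diffuse. In particular, negative binomial counts with fixed shape and mean proportional to $\alpha$ are diffuse.
\end{proposition}

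\section{Mack's distribution-free chain ladder}\label{sec:mack}

Mack \cite{Mack} assumes independent accident years and constants $f_s,\sigma_s^2$ such that
\begin{align}\label{eq:mack}
\E[C_{i,s+1}\mid C_{i,1},\dots,C_{i,s}]=f_sC_{i,s},\qquad
\var(C_{i,s+1}\mid C_{i,1},\dots,C_{i,s})=\sigma_s^2C_{i,s}.
\end{align}
The corresponding estimators are
\[
\widehat f_s=\frac{\sum_{j=1}^{T-s}C_{j,s+1}}{\sum_{j=1}^{T-s}C_{j,s}},\qquad
\widehat\sigma_s^2=\frac1{T-s-1}\sum_{j=1}^{T-s}C_{j,s}\Big(\frac{C_{j,s+1}}{C_{j,s}}-\widehat f_s\Big)^2.
\]
The second formula requires $s\leq T-2$. In practice $\widehat\sigma^2_{T-1}$ is extrapolated, and we make no claim about that step.

Accident year $i\geq2$ is observed up to development year $t=T-i+1$. Its later entries are predicted by $\widehat C_{i,s}=C_{i,t}\widehat f_t\cdots\widehat f_{s-1}$, with $\widehat C_{i,t}=C_{i,t}$. Let $\cD^\alpha$ be generated by the triangle $\{C^\alpha_{j,s}:j+s\leq T+1\}$. The standardized conditional mean squared error and Mack's estimator of it are
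\begin{align}
L^\alpha&=\E\bigg[\frac{(C^\alpha_{i,T}-\widehat C^\alpha_{i,T})^2}{C^\alpha_{i,t}}\,\bigg|\,\cD^\alpha\bigg],\nonumber\\
\widehat L^\alpha&=\frac{(\widehat C^\alpha_{i,T})^2}{C^\alpha_{i,t}}\sum_{s=t}^{T-1}\frac{\widehat\sigma_s^2}{\widehat f_s^2}\bigg(\frac1{\widehat C^\alpha_{i,s}}+\frac1{\sum_{j=1}^{T-s}C^\alpha_{j,s}}\bigg).\label{eq:Lhat}
\end{align}
The main result of \cite{EL} (Theorems 2--4 and the accompanying remarks) is that, in the special model, $L^\alpha\distr L$ and that inserting parameter estimates into $\E[L]$ gives $\widehat L^\alpha$.

In the extended model we define the one-step development residuals and their covariances by
\[
\varepsilon_s=\frac{X(s+1)}{\mu_{s+1}}-\frac{X(s)}{\mu_s},\qquad \Sigma_{s,s'}=\E[\varepsilon_s\varepsilon_{s'}],
\]
and we put $f_s=\mu_{s+1}/\mu_s$ and $\sigma_s^2=\mu_{s+1}^2\Sigma_{s,s}/\mu_s$. Under \eqref{eq:single} these are the constants of \cite[Theorem 1]{EL}.

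\section{Large exposure asymptotics}\label{sec:results}

Fix an accident year $i$ and development years $1\leq t<r\leq T$. Let $g=\mu_r/\mu_t$ and
\[
R^\alpha=\frac{C^\alpha_{i,r}-gC^\alpha_{i,t}}{(C^\alpha_{i,t})^{1/2}},\qquad \cF^\alpha=\sigma(C^\alpha_{i,1},\dots,C^\alpha_{i,t}).
\]
We first determine the conditional mean and variance of $R^\alpha$. The proof shows that $\E[(R^\alpha)^2\mid\cF^\alpha]<\infty$ a.s., so both are well defined.

The answer depends on what aggregate payments reveal about individual claims. Let $Y=(X(1),\dots,X(t))$, let $(X_k,Y_k)$ be independent copies of $(X,Y)$, and put $S_n=Y_1+\dots+Y_n$. Let $\LL^2$ be the Hilbert space of square integrable functions of $X$. Denote by $\cH$ the set of $\eta\in\LL^2$ for which there is a Borel function $\Phi$ with $\Phi(0)=0$ and
\begin{align}\label{eq:H}
\eta(X_1)+\dots+\eta(X_n)=\Phi(S_n)\quad\text{a.s.\ for all }n\geq1.
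\end{align}
This is a closed subspace (Lemma \ref{lem:spaces}) containing $X(1),\dots,X(t)$. For the usual claim size models it is just their span.

\begin{proposition}\label{prop:H}
Assume (EM1).
\begin{itemize}
\item[(a)] If $Y$ is discrete, $\cH$ consists of the square integrable variables $\Phi(Y)$ with $\Phi$ a $\Q$-linear map on the $\Q$-span of the atoms of $Y$.
\item[(b)] If $Y\in\Q^t$ a.s., or if the law of some $S_n$ has a nonzero absolutely continuous component, then $\cH=\spn\{X(1),\dots,X(t)\}$.
\end{itemize}
\end{proposition}

Let $h$ be the orthogonal projection of the constant $1$ on $\cH$, and let $\rho=\E[h]=\E[h^2]$. Then $0<\rho<1$, because $\cH$ contains $X(t)$ and all its elements vanish on $\{Y=0\}$. Put
\[
\tau=\sqrt{\frac{1-\rho}{\rho}},\qquad w=\frac{h-\rho}{\sqrt{\rho(1-\rho)}},\qquad \cH_0=\{\eta\in\cH:\E[\eta]=0\}.
\]
The unit vectors $1$ and $w$ and the space $\cH_0$ are mutually orthogonal. Hence there is a unique decomposition
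\begin{align}\label{eq:xi}
\xi=\frac{X(r)-gX(t)}{\sqrt{\mu_t}}=\xi_0+bw+u,\qquad \xi_0\in\cH_0,\quad b\in\R,\quad u\perp\cH+\spn\{1\}.
\end{align}
Write $a=\|\xi_0\|$, $c=\|u\|$ and $\sigma^2_{t,r}=\|\xi\|^2=a^2+b^2+c^2$. These constants do not depend on the counts, and $\sigma^2_{t,t+1}=\sigma_t^2$.

The counts enter through the noisy observation
\begin{align}\label{eq:V}
V^\alpha=\frac{2}{\tau}\sqrt{M_i^\alpha}+G,
\end{align}
where $G$ is standard normal and independent of $M^\alpha$. If $p_\alpha$ is the density of $V^\alpha$, differentiation under the expectation gives Tweedie's formulas (see \cite{Efron})
\begin{align}\label{eq:tweedie}
\E[G\mid V^\alpha]=-\frac{p_\alpha'(V^\alpha)}{p_\alpha(V^\alpha)},\qquad
\E[G^2\mid V^\alpha]=1+\frac{p_\alpha''(V^\alpha)}{p_\alpha(V^\alpha)}.
\end{align}
The normal variables in the next two theorems may depend on $\alpha$ and are defined on an extension of the probability space.

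\begin{theorem}\label{thm:moments}
Assume (EM1)--(EM4). There are standard normal variables $G,G'$, with $G,G',M^\alpha$ independent, such that
\begin{align*}
\E[R^\alpha\mid\cF^\alpha]&=aG'+b\E[G\mid V^\alpha]+\op(1),\\
\var(R^\alpha\mid\cF^\alpha)&=c^2+b^2\var(G\mid V^\alpha)+\op(1).
\end{align*}
\end{theorem}

\begin{remark}
The three terms in \eqref{eq:xi} play different roles. The sum of $\xi_0$ over the claims is known from past payments. The sum of $u$ is asymptotically unpredictable. The sum of $w$ would be known if $M_i^\alpha$ were, so its predictability depends on the count distribution. No central limit theorem for the counts is assumed.
\end{remark}

\subsection{Conditional mean squared error of prediction}

In this subsection $i\geq2$, $t=T-i+1$ and $r=T$. For $x\in(0,\infty)^T$ let $\bar x_s=x_1+\dots+x_{T-s}$ and
\[
\gamma^2(x)=\frac{\mu_T^2}{\mu_t}\sum_{s,s'=t}^{T-1}\Sigma_{s,s'}\frac{x_i}{\bar x_{\min(s,s')}},\qquad
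\ell(x)=\sigma^2_{t,T}+\gamma^2(x).
\]

\begin{theorem}\label{thm:msep}
Assume (EM1)--(EM4).
\begin{itemize}
\item[(a)] There are standard normal variables $G,G''$, with $G,G'',M^\alpha$ independent, such that
\begin{align}\label{eq:main}
L^\alpha=c^2+b^2\var(G\mid V^\alpha)+\Big(b\E[G\mid V^\alpha]+\sqrt{a^2+\gamma^2(M^\alpha)}\,G''\Big)^2+\op(1).
\end{align}
\item[(b)] $L^\alpha=O_{\P}(1)$, and every subsequential limit in distribution $(L,\Lambda)$ of $(L^\alpha,M^\alpha/\alpha)$ satisfies $\E[L\mid\Lambda]=\ell(\Lambda)$.
\item[(c)] For $t\leq s\leq T-2$, $\widehat\sigma_s^2\distr\sigma_s^2\chi^2_{T-s-1}/(T-s-1)$. If $\varepsilon_t,\dots,\varepsilon_{T-1}$ are uncorrelated, then Mack's formula \eqref{eq:Lhat}, with $\sigma_s^2$ in place of $\widehat\sigma_s^2$, equals $\ell(M^\alpha/\alpha)+\op(1)$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:limit}
Assume (EM1)--(EM4).
\begin{itemize}
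\item[(a)] Suppose that $(M_i^\alpha-n_\alpha)/\sqrt{n_\alpha}\distr\zeta$ for constants $n_\alpha\to\infty$. Then
\[
L^\alpha\distr c^2+b^2\var(G\mid V)+\Big(b\E[G\mid V]+\sqrt{a^2+\gamma^2(\Lambda)}\,G''\Big)^2,
\]
where $V=\zeta/\tau+G$, the variables $G,G''$ are standard normal, and $\zeta,G,G'',\Lambda$ are independent.
\item[(b)] Suppose that the hypothesis of (a) holds with $\zeta\sim\Normal(0,\kappa)$, $0\leq\kappa<\infty$, or that $(M_i^\alpha)$ is diffuse, in which case put $\kappa=\infty$. Then
\begin{align}\label{eq:limit}
L^\alpha\distr\sigma^2_{t,T}-\beta+\big(\beta+\gamma^2(\Lambda)\big)\chi_1^2,\qquad
\beta=a^2+\frac{b^2(1-\rho)}{1-\rho+\kappa\rho},
\end{align}
with $\chi_1^2$ independent of $\Lambda$. Moreover, $\var(R^\alpha\mid\cF^\alpha)\prob\sigma^2_{t,T}-\beta$.
\end{itemize}
\end{theorem}

\begin{remark}
Deterministic counts have $\kappa=0$ and Poisson counts have $\kappa=1$. For renewal counts whose waiting times have finite variance, $\kappa$ is the squared coefficient of variation of the waiting times. The counts in Proposition \ref{prop:mixed} have $\kappa=\infty$.
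\end{remark}

\subsection{Asymptotic validity of Mack's assumptions}

Theorem \ref{thm:msep} supports Mack's formula on average over triangles. We next ask when the conditional statements \eqref{eq:mack} are themselves correct in the limit. For $r=t+1$, conditions (i) and (ii) below are their asymptotic versions, at the scale relevant to prediction error.

\begin{theorem}\label{thm:iff}
Assume (EM1)--(EM4), and fix any accident year $i$ and any $t<r$. The following are equivalent:
\begin{itemize}
\item[(i)] $\big(\E[C^\alpha_{i,r}\mid\cF^\alpha]-f_t\cdots f_{r-1}C^\alpha_{i,t}\big)/(C^\alpha_{i,t})^{1/2}\prob0$;
\item[(ii)] $\var(C^\alpha_{i,r}\mid\cF^\alpha)/C^\alpha_{i,t}\prob\sigma^2_{t,r}$;
\item[(iii)] $\E[(R^\alpha)^2\mid\cF^\alpha]$ converges in probability to a constant;
\item[(iv)] $a=0$, and either $b=0$ or $(M_i^\alpha)$ is diffuse.
\end{itemize}
\end{theorem}

\begin{remark}
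In the cases of Proposition \ref{prop:H}(b), $\cH_0=\spn\{\varepsilon_1,\dots,\varepsilon_{t-1}\}$. For $r=t+1$, the condition $a=0$ then says that $\varepsilon_t$ is uncorrelated with the earlier residuals.
\end{remark}

For one payment per claim the constants are explicit. Let
\[
\nu_s=\frac{\E[Z^2I\{D=s\}]}{\E[ZI\{D=s\}]}.
\]
These ratios are all equal if $D$ and $Z$ are independent.

\begin{corollary}\label{cor:single}
Assume \eqref{eq:single} and (EM2)--(EM4).
\begin{itemize}
\item[(a)] If $\nu_1=\dots=\nu_{T-1}$, the residuals $\varepsilon_s$ are uncorrelated, so Theorem \ref{thm:msep}(c) applies.
\item[(b)] In Theorem \ref{thm:limit}(b),
\[
\beta=(g-1)^2\bigg(\frac{\E[Z^2I\{D\leq t\}]}{\mu_t}-\frac{(\kappa-1)\mu_t}{1+(\kappa-1)\rho}\bigg),
\]
where the last fraction means $\mu_t/\rho$ if $\kappa=\infty$.
\item[(c)] Suppose that $Z$ has a density or takes only rational values. Then $\rho=\sum_{s\leq t}\E[ZI\{D=s\}]/\nu_s$, and the conditions of Theorem \ref{thm:iff} hold if and only if $\nu_1=\dots=\nu_t$ and $(M_i^\alpha)$ is diffuse.
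\end{itemize}
\end{corollary}

\begin{remark}
In the special model $\kappa=1$, so $\rho$ drops out. We get $\beta=(g-1)^2\E[Z^2]/\E[Z]$ and $\sigma^2_{t,T}-\beta=(g-1)\E[Z^2]/\E[Z]$, in agreement with \cite[Theorem 3]{EL}.
\end{remark}

\begin{remark}
Remark 7 of \cite{EL} states that convergence does not require Poisson counts, and that a different dispersion would lead to an estimator other than Mack's. Theorem \ref{thm:limit} proves convergence for broad classes of counts. Some condition beyond the general model is needed: counts that alternate between deterministic and Poisson values as $\alpha$ grows give two different subsequential limits, by Corollary \ref{cor:single}(b). As for the estimator, dispersion changes the limit law but not its mean. For independent $D$ and $Z$, estimating that mean therefore leads to Mack's estimator for all counts satisfying (EM2)--(EM4).
\end{remark}

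\section{Numerical illustration}\label{sec:numerical}

Consider \eqref{eq:single} with $D$ and $Z$ independent, $\P(D\leq t)=1/2$, $\P(Z=1)=0.9$ and $\P(Z=z)=0.1$. For $z=11$ we have $\mu_t=1$, $g=2$, $\sigma_{t,T}^2=13$ and $\rho=2/13$. For irrational $z$ the amount paid determines the number of paid claims. Then $h=I\{D\leq t\}$ and $\rho=1/2$.

The table gives the limit of $\var(C^\alpha_{i,T}\mid\cD^\alpha)/C^\alpha_{i,t}$. Its entries are computed from Theorem \ref{thm:limit}(b) and Corollary \ref{cor:single}(b), which give $6.5+(\kappa-1)/(1+(\kappa-1)\rho)$.
\begin{center}
\begin{tabular}{l|ccccc}
 & $\kappa=0$ & $\kappa=1$ & $\kappa=3$ & $\kappa=10$ & diffuse\\\hline
$z=11$ & 5.32 & 6.50 & 8.03 & 10.27 & 13.00\\
$z$ irrational, then $z\to11$ & 4.50 & 6.50 & 7.50 & 8.14 & 8.50
\end{tabular}
\end{center}
The process variance part of Mack's formula corresponds to the value $13$ in every cell. The shortfall from $13$ is $\beta$, which measures the squared conditional bias of the chain ladder with known factors. For Poisson counts it is half of the total, and for diffuse counts with $z=11$ it vanishes. The two rows also show that, outside the case $\kappa=1$, the limit is not continuous in the claim size distribution. In particular, it cannot in general be obtained by conditioning in the joint normal limit of past and future payments given in \cite[Corollary 1]{EL}.

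\section{Proofs}\label{sec:proofs}

Let $\varphi$ be the standard normal density and $P_n$ the law of $S_n$. For centered $\eta\in\LL^2$ put $U_n\eta=n^{-1/2}\sum_{k\leq n}\eta(X_k)$. The map $U_n$ is an isometry. Let $\cK$ be the set of $\eta\in\LL^2$ such that, for each $n$, the sum $\sum_{k\leq n}\eta(X_k)$ is a.s.\ a Borel function $\Phi_n$ of $S_n$. It is a closed subspace. Every $\eta\in\cK$ is a function of $Y$, and we write $\eta(0)$ for its value on the event $\{Y=0\}$, which has positive probability.

We begin with the two propositions and five lemmas.

\begin{proof}[Proof of Proposition \ref{prop:mixed}]
If $N_y$ is Poisson with mean $y$, then $\sqrt{N_y}-\sqrt y\distr G/2$ as $y\to\infty$. Conditioning on $\Lambda_j$ gives $\dBL((M_j^\alpha)^{1/2},\sqrt{\alpha\Lambda_j}+G/2)\to0$, with $G$ independent of $\Lambda_j$. The total variation distance between the second variable and its shift by $x$ is at most that between $\sqrt{\Lambda_j}$ and $\sqrt{\Lambda_j}+x/\sqrt\alpha$. This tends to zero because $\sqrt{\Lambda_j}$ has a density.
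\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:H}]
If \eqref{eq:H} holds, then for all $m,n$,
\begin{align}\label{eq:cauchy}
\Phi(x+y)=\Phi(x)+\Phi(y)\quad\text{for }P_m\otimes P_n\text{-a.e. }(x,y).
\end{align}
Let $Y$ be discrete. Then $\Phi$ is additive on the semigroup generated by the atoms. It extends to differences and then to rational multiples, giving a $\Q$-linear map. Conversely, every such map on the countable $\Q$-span, extended by zero, satisfies \eqref{eq:H}. This proves (a). A $\Q$-linear map from a subspace of $\Q^t$ to $\R$ is the restriction of a real linear form, which proves the first case of (b).

In the second case, $P_{2n}$ dominates a positive multiple of Lebesgue measure on an open ball $B$, since the convolution of two bounded integrable functions is continuous. Let $B_l=B+\dots+B$ with $l$ terms. Then $P_{2nl}$ dominates a positive multiple of Lebesgue measure on each compact subset of $B_l$. So $\Phi$ is locally integrable on $B_l$, and \eqref{eq:cauchy} holds Lebesgue-a.e.\ on $B\times B$. Take one distributional derivative in $x$ and one in $y$. This shows that all second derivatives of $\Phi$ vanish on $B_2$, so $\Phi$ is a.e.\ affine there.

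After subtracting a linear form we may assume that $\Phi=2d$ a.e.\ on $B_2$ for a constant $d$. By \eqref{eq:cauchy}, $\Phi=d$ a.e.\ on $B$, and then $\Phi=ld$ a.e.\ on $B_l$. The balls $B_l$ and $B_{l+1}$ intersect for large $l$, so $d=0$. For $P_1$-a.e.\ $x$ and all $l$, the identity \eqref{eq:cauchy} holds for a.e.\ $y\in B_l$. Since $B_l\cap(B_l-x)$ is open and nonempty for large $l$, we get $\Phi(x)=0$.
\end{proof}

\begin{lemma}\label{lem:spaces}
$\cH=\{\eta\in\cK:\eta(0)=0\}$. Consequently $\cH$ is closed and $\cK=\spn\{1\}\oplus\spn\{w\}\oplus\cH_0$.
\end{lemma}

\begin{proof}
One inclusion is clear. Let $\eta\in\cK$ with $\eta(0)=0$, and let $m\leq n$. The event $\{Y_{m+1}=\dots=Y_n=0\}$ has positive probability and is independent of $X_1,\dots,X_m$. Restricting to it gives $\Phi_n(S_m)=\Phi_m(S_m)$ a.s. Hence \eqref{eq:H} holds with $\Phi=\lim_n\Phi_n$ where a finite limit exists, and $\Phi=0$ elsewhere. The remaining statements follow because $\eta\mapsto\eta(0)$ is continuous, $\cK=\cH+\spn\{1\}$ and $\cH=\cH_0\oplus\spn\{h\}$.
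\end{proof}

\begin{lemma}\label{lem:clt}
If $u\in\LL^2$ is orthogonal to $\cK$, then
\[
\E\big[\dBL\big(\mathcal L(U_nu\mid S_n),\Normal(0,\|u\|^2)\big)\big]\to0\quad\text{as }n\to\infty.
\]
\end{lemma}

\begin{proof}
For centered $\eta$ put $F_n=\E[U_n\eta\mid S_n]$ and $\Pi_n\eta=U_n^*F_n$. Then $\Pi_n$ is a positive self-adjoint contraction with $\langle\eta,\Pi_n\eta\rangle=\|F_n\|^2$. Let $F_n'$ be the copy of $F_n$ formed from $X_{n+1},\dots,X_{2n}$. By the tower property, $F_{2n}=\E[(F_n+F_n')/\sqrt2\mid S_{2n}]$, so
\[
\delta_n:=\big\|F_{2n}-(F_n+F_n')/\sqrt2\big\|^2=\|F_n\|^2-\|F_{2n}\|^2.
\]
Along powers of two, $\Pi_n$ therefore decreases to a strong limit $\Pi$, and $\delta_n\to0$.

The Hoeffding decomposition \cite{ES} writes $F_{2n}$ as an orthogonal sum of terms indexed by subsets of $\{1,\dots,2n\}$. Each term depends only on the variables in its subset and integrates to zero in each of them. By symmetry its norm depends only on the size of the subset. Among subsets of size $j\geq2$, a proportion $1-2\binom nj/\binom{2n}j\geq1/2$ meet both $\{1,\dots,n\}$ and its complement, and $F_n+F_n'$ has no component on such subsets. The terms of order at least two thus have total squared norm at most $2\delta_n$. The first order part is the projection of $F_{2n}$ on the range of $U_{2n}$, which is $U_{2n}\Pi_{2n}\eta$. Hence
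\[
0\leq\langle\eta,\Pi_{2n}\eta\rangle-\|\Pi_{2n}\eta\|^2\leq2\delta_n.
\]
It follows that $\Pi=\Pi^2$.

If $\Pi\eta=\eta$, then $\|F_n\|=\|\eta\|$, so $U_n\eta$ is a function of $S_n$, for each power of two $n$. Taking conditional expectations given $X_1,\dots,X_m$ shows that $U_m\eta$ is a function of $S_m$ for all $m\leq n$. Thus the range of $\Pi$ lies in $\cK$, and $\langle u,\Pi u\rangle=0$. This means that $\epsilon_l=\|\E[U_lu\mid S_l]\|\to0$ along powers of two.

Fix such an $l$ and divide the claims into consecutive blocks of length $l$. Let $(W_j,S_l^{(j)})$ be the copy of $(U_lu-\E[U_lu\mid S_l],S_l)$ from block $j$. With $N=\lfloor n/l\rfloor$,
\[
\Big\|U_nu-N^{-1/2}\sum_{j\leq N}W_j\Big\|\leq\epsilon_l+o(1).
\]
Let $\mathcal G_n$ be generated by $S_l^{(1)},\dots,S_l^{(N)}$ and $X_{Nl+1},\dots,X_n$. Given $\mathcal G_n$, the variables $W_1,\dots,W_N$ are independent and centered. Apply the strong law to $\E[W_j^2I\{|W_j|>K\}\mid S_l^{(j)}]$ for $K=0,1,2,\dots$. It shows that, almost surely, the average conditional variance tends to $\|u\|^2-\epsilon_l^2$ and Lindeberg's condition holds. Hence
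\[
\limsup_n\E\big[\dBL\big(\mathcal L(U_nu\mid\mathcal G_n),\Normal(0,\|u\|^2)\big)\big]\leq2\epsilon_l.
\]
Since $S_n$ is $\mathcal G_n$-measurable and $\dBL$ is convex, the same bound holds given $S_n$. Let $l\to\infty$.
\end{proof}

From now on $\Phi$ is the function associated with $h$ in \eqref{eq:H}. Put
\[
\theta_m=\frac{2\sqrt m}\tau,\qquad v(y)=2\sqrt{\frac{\max(\Phi(y),0)}{1-\rho}},\qquad \varphi_m(y)=\varphi(v(y)-\theta_m).
\]
Since $\Phi(S_n)=n\rho+\sqrt{n\rho(1-\rho)}\,U_nw$, expanding the square root gives
\begin{align}\label{eq:stabilize}
v(S_n)-\theta_n=U_nw+\op(1).
\end{align}
The next lemma says that $\varphi_m(y)$ is, locally in $m$, approximately proportional to the likelihood of $m$ claims.

\begin{lemma}\label{lem:pair}
For every $K<\infty$, as $n_0\to\infty$,
\[
\epsilon(K,n_0):=\sup\big\{\|\varphi_nP_m-\varphi_mP_n\|_{\mathrm{TV}}:m,n\geq n_0,\ |\theta_m-\theta_n|\leq K\big\}\to0.
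\]
\end{lemma}

\begin{proof}
By symmetry and passage to subsequences, it suffices to consider $m\leq n$ with $m\to\infty$ and $\theta_n-\theta_m\to\delta\in[0,K]$. Then $(n-m)/\sqrt n\to x=\tau\delta$. Let $q=\P(Y\neq0)\in(0,1)$, and let $N$ be the number of nonzero terms among $Y_1,\dots,Y_n$. Define
\[
W=\frac{\binom mN}{\binom nN}(1-q)^{m-n},
\]
the ratio of the binomial $(m,q)$ and $(n,q)$ probabilities of the value $N$. The law of the sum given the number of nonzero terms does not depend on the total number of terms. Hence $\E[W\mid S_n]$ is the density $dP_m/dP_n$ evaluated at $S_n$.

Put $\eta_*=1-I\{Y=0\}/(1-q)$, so that $U_n\eta_*=(N-nq)/((1-q)\sqrt n)$ and $\|\eta_*\|^2=q/(1-q)$. The local de Moivre--Laplace theorem gives
\[
W=\exp\big(-xU_n\eta_*-x^2\|\eta_*\|^2/2\big)+\op(1).
\]
The variables $W$ are nonnegative with mean one, and their limit law has mean one. They are therefore uniformly integrable.

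For $\eta\in\cK$ we have $\langle\eta_*,\eta\rangle=\E[\eta]-\eta(0)$. This is zero for $\eta=1$ and $\eta\in\cH_0$, and equals $1/\tau$ for $\eta=w$. So $\eta_*=w/\tau+u_*$ with $u_*\perp\cK$, and
\[
W=\exp\big(-\delta U_nw-\delta^2/2\big)\exp\big(-xU_nu_*-x^2\|u_*\|^2/2\big)+\op(1).
\]
The variables $U_nw$ are tight and are functions of $S_n$. Apply Lemma \ref{lem:clt} to $u_*$ and the bounded Lipschitz function $z\mapsto\min(e^z,K')$, and then let $K'\to\infty$, using uniform integrability. This gives
\[
\E[W\mid S_n]=\exp(-\delta U_nw-\delta^2/2)+\op(1).
\]
By \eqref{eq:stabilize} and the identity $\varphi(z+\delta)=\varphi(z)e^{-\delta z-\delta^2/2}$,
\[
\varphi_n(S_n)\E[W\mid S_n]-\varphi_m(S_n)\prob0.
\]
These differences are uniformly integrable, and their mean absolute value is the total variation norm in the statement.
\end{proof}

We now construct the normal variables. If random vectors $W_m$ converge in distribution to $W$, then Skorokhod's representation theorem and the transfer theorem \cite{Kallenberg} provide vectors $W_m'$ with the law of $W$ such that $W_m-W_m'\prob0$. Each $W_m'$ is a function of $W_m$ and an additional independent uniform variable. We apply this within each accident year, with independent uniform variables, and evaluate at $m=M_j^\alpha$. The law of $W_m'$ does not depend on $m$, so by (EM2) the resulting vectors are independent of each other and of $M^\alpha$. The errors remain $\op(1)$ because $M_j^\alpha\prob\infty$.

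For accident year $i$ write $X_k=X_{i,k}$, $M=M_i^\alpha$, $S=S_M$ and $\widehat V=v(S)$. Then $\cF^\alpha=\sigma(S)$. Since $w\perp\xi_0$, the central limit theorem, the construction above and \eqref{eq:stabilize} give $G,G'$ as in Theorem \ref{thm:moments} with
\begin{align}\label{eq:coupling}
U_Mw=G+\op(1),\qquad U_M\xi_0=aG'+\op(1),\qquad \widehat V=V^\alpha+\op(1).
\end{align}
If $a=0$, we take $G'$ independent of everything else.

Let $\pi_m=\P(M=m)$, so that $p_\alpha(x)=\sum_m\pi_m\varphi(x-\theta_m)$. The conditional law $Q_x$ of $G$ given $V^\alpha=x$ has mass $\pi_m\varphi(x-\theta_m)/p_\alpha(x)$ at $x-\theta_m$. Its moments $e_k(x)=\int z^kQ_x(dz)$ satisfy
\[
e_k(x+\delta)=\frac{\int(z+\delta)^ke^{-\delta z}Q_x(dz)}{\int e^{-\delta z}Q_x(dz)}.
\]
For $|\delta|\leq1$ and $0\leq k\leq4$, the difference $|(z+\delta)^ke^{-\delta z}-z^k|$ is at most a constant times $|\delta|e^{2|z|}$. Also $\E[\int e^{2|z|}Q_{V^\alpha}(dz)]=\E[e^{2|G|}]<\infty$. Hence \eqref{eq:coupling} implies
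\begin{align}\label{eq:stable}
e_k(\widehat V)=e_k(V^\alpha)+\op(1)=O_{\P}(1),\qquad k\leq4.
\end{align}

\begin{lemma}\label{lem:posterior}
Under (EM1)--(EM3),
\[
\E\bigg[\sum_m\bigg|\P(M=m\mid S)-\frac{\pi_m\varphi_m(S)}{p_\alpha(\widehat V)}\bigg|\bigg]\to0.
\]
\end{lemma}

\begin{proof}
Let $d_m$ be the density of $P_m$ with respect to $P_*=\sum_{m\geq0}2^{-m}P_m$. Then $S$ has density $\sum_n\pi_nd_n$, and $p_\alpha(v(y))=\sum_n\pi_n\varphi_n(y)$. The expectation in the lemma is therefore at most
\begin{align}\label{eq:double}
\sum_{m,n}\pi_m\pi_n\int\frac{|\varphi_n(y)d_m(y)-\varphi_m(y)d_n(y)|}{p_\alpha(v(y))}\,P_*(dy).
\end{align}
Let $\Gamma$ be the set of $(m,n,y)$ with $m,n\geq n_0$, $|v(y)-\theta_m|\leq K$ and $|v(y)-\theta_n|\leq K$. On $\Gamma$ we have $|\theta_m-\theta_n|\leq2K$ and
\[
p_\alpha(v(y))\geq\varphi(3K)\sum_{n':\,|\theta_{n'}-\theta_m|\leq2K}\pi_{n'}.
\]
Summing first over $n$ shows that $\Gamma$ contributes at most $\epsilon(2K,n_0)/\varphi(3K)$ to \eqref{eq:double}. This bound does not involve the weights $\pi_m$.

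Given $(M,S)$, draw $M'$ with probabilities $\pi_n\varphi_n(S)/p_\alpha(\widehat V)$. The law of $(M,M',S)$ has density $\pi_m\pi_n\varphi_n(y)d_m(y)/p_\alpha(v(y))$. Since $\Gamma$ is symmetric in $m$ and $n$, its complement contributes at most $2\P((M,M',S)\notin\Gamma)$. Moreover,
\[
\P((M,M',S)\notin\Gamma)\leq\P(|\widehat V-\theta_M|>K)+\P(|\widehat V-\theta_{M'}|>K)+\P(\theta_M\leq\theta_{n_0}+2K).
\]
The last term tends to zero. By \eqref{eq:coupling}, $\widehat V-\theta_M=O_{\P}(1)$. The conditional law of $\widehat V-\theta_{M'}$ is $Q_{\widehat V}$, so this variable is $O_{\P}(1)$ by \eqref{eq:stable}. Let $\alpha\to\infty$, then $n_0\to\infty$ using Lemma \ref{lem:pair}, and finally $K\to\infty$.
\end{proof}

\begin{lemma}\label{lem:diffuse}
The following are equivalent: $(M_i^\alpha)$ is diffuse; $\|p_\alpha''\|_1\to0$; $\|p_\alpha'\|_1\to0$.
\end{lemma}

\begin{proof}
By scaling, \eqref{eq:diffuse} is equivalent to $\dBL(\theta_M+x,\theta_M)\to0$ for all $x$. For $x>0$, Taylor's formula gives
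\begin{align}\label{eq:taylor}
\|p_\alpha^{(k+1)}\|_1\leq\frac1x\|p_\alpha^{(k)}(\cdot+x)-p_\alpha^{(k)}\|_1+\frac x2\|p_\alpha^{(k+2)}\|_1.
\end{align}
Suppose that the counts are diffuse. The functions $\theta\mapsto\int\psi(z)\varphi'(z-\theta)dz$, with $\psi$ measurable and $|\psi|\leq1$, are uniformly bounded and uniformly Lipschitz. Hence $\|p_\alpha'(\cdot+x)-p_\alpha'\|_1\to0$. As $\|p_\alpha'''\|_1\leq\|\varphi'''\|_1$, \eqref{eq:taylor} with $k=1$ and small $x$ gives $\|p_\alpha''\|_1\to0$. This in turn implies $\|p_\alpha'\|_1\to0$, by \eqref{eq:taylor} with $k=0$ and large $x$.

Now suppose that $\|p_\alpha'\|_1\to0$, and fix $x$. The functions $\psi\in L^1(\R)$ for which
\[
\big\|\psi*\big(\mathcal L(\theta_M+x)-\mathcal L(\theta_M)\big)\big\|_1\to0
\]
form a closed translation invariant subspace containing $\varphi$. By Wiener's theorem \cite[Chapter 9]{Rudin}, the translates of an integrable function whose Fourier transform has no zeros span a dense subspace. So our subspace is all of $L^1(\R)$. Taking for $\psi$ the uniform density on $(0,\epsilon)$ gives $\dBL(\theta_M+x,\theta_M)\leq2\epsilon+o(1)$, for every $\epsilon>0$.
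\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moments}]
The variable $A=(\mu_t/C^\alpha_{i,t})^{1/2}\sum_{k\leq M}\xi_0(X_k)$ is a function of $S$, because $\xi_0\in\cH$. Since $C^\alpha_{i,t}/M\prob\mu_t$, \eqref{eq:xi} and \eqref{eq:coupling} give
\[
A=aG'+\op(1),\qquad R^\alpha=A+b(\widehat V-\theta_M)+U_Mu+\op(1).
\]
Let $\psi$ be bounded and Lipschitz. Condition first on $(M,S)$ and apply Lemma \ref{lem:clt}. This is permitted because $M$ is independent of the claims and tends to infinity in probability. Then condition on $S$ and apply Lemma \ref{lem:posterior}. The result is
\begin{align}\label{eq:condlaw}
\E[\psi(R^\alpha)\mid S]=\iint\psi(A+bz+cz')\,Q_{\widehat V}(dz)\,\varphi(z')dz'+\op(1).
\end{align}

We must extend this to $\psi(z)=z$ and $\psi(z)=z^2$. Let $\Omega_K=\{\alpha/K\leq C^\alpha_{i,t}\leq K\alpha\}\in\cF^\alpha$. By (EM3), $\liminf_\alpha\P(\Omega_K)\to1$ as $K\to\infty$. We claim that, for fixed $K$, the family $(R^\alpha)^2I\{\Omega_K\}$, $\alpha\geq1$, is uniformly integrable. It is bounded by $K\mu_t$ times
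\[
W^\alpha=\frac M\alpha(U_M\xi)^2I\{\Omega_K\}.
\]
The variables $(U_m\xi)^2$, $m\geq1$, are uniformly integrable, since they converge in distribution and have the same mean as their limit. Hence $W^\alpha I\{M\leq K'\alpha\}$ is uniformly integrable for each $K'$. It remains to show that
\begin{align}\label{eq:tail}
\sup_{\alpha\geq1}\E[W^\alpha I\{M>K'\alpha\}]\to0\quad\text{as }K'\to\infty.
\end{align}
The expectation is at most $\|\xi\|^2\E[(M/\alpha)I\{M>K'\alpha\}]$, which settles the case of uniformly integrable counts. If instead $X(t)\geq0$, put $z_0=\E[e^{-X(t)}]<1$. Use the bounds $m(U_m\xi)^2\leq m\sum_{k\leq m}\xi(X_k)^2$ and $I\{\Omega_K\}\leq\exp(K\alpha-C^\alpha_{i,t})$. For $m>K'\alpha$ they give
\[
\E[W^\alpha\mid M=m]\leq m^2\|\xi\|^2e^{Km/K'}z_0^{m-1}.
\]
The supremum of the right side over $m>K'$ tends to zero as $K'\to\infty$. This proves \eqref{eq:tail} and the claim. It also shows that $\E[(R^\alpha)^2\mid S]<\infty$ a.s.

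Now apply \eqref{eq:condlaw} to truncations of $z$ and $z^2$. As the truncation level grows, the error on the left is asymptotically small in probability, by the claim and Markov's inequality. The same holds on the right, because the random law there has fourth moment $O_{\P}(1)$ by \eqref{eq:stable}. Thus
\begin{align*}
\E[R^\alpha\mid S]&=A+be_1(\widehat V)+\op(1),\\
\E[(R^\alpha)^2\mid S]&=c^2+A^2+2Abe_1(\widehat V)+b^2e_2(\widehat V)+\op(1).
\end{align*}
The theorem follows from \eqref{eq:stable} and $A=aG'+\op(1)$.
\end{proof}

In the remaining proofs $e_k$ stands for $e_k(V^\alpha)=\E[G^k\mid V^\alpha]$. All moments of $e_1$ and $e_2$ are bounded in $\alpha$, by Jensen's inequality. By \eqref{eq:tweedie}, $\E|e_1|=\|p_\alpha'\|_1$ and $\E|e_2-1|=\|p_\alpha''\|_1$. Lemma \ref{lem:diffuse} therefore gives
\begin{align}\label{eq:equiv}
(M_i^\alpha)\text{ is diffuse}\iff\E[e_1^2]\to0\iff\E[(e_2-1)^2]\to0.
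\end{align}

\begin{proof}[Proof of Theorem \ref{thm:msep}]
(a) Put $\Delta^\alpha=(C^\alpha_{i,t})^{1/2}(g-\widehat f_t\cdots\widehat f_{T-1})$, which is $\cD^\alpha$-measurable. Accident years are independent, so with probability tending to one,
\begin{align}\label{eq:split}
L^\alpha=\var(R^\alpha\mid\cF^\alpha)+\big(\E[R^\alpha\mid\cF^\alpha]+\Delta^\alpha\big)^2.
\end{align}
For $j<i$, the construction preceding \eqref{eq:coupling} gives centered normal vectors $\Xi_j$ with covariance matrix $\Sigma$ such that
\[
(M_j^\alpha)^{-1/2}\sum_{k\leq M_j^\alpha}\varepsilon_s(X_{j,k})=\Xi_{j,s}+\op(1).
\]
They are independent of each other and of $(G,G',M^\alpha)$. For $s\geq t$ we have $T-s<i$, and
\[
\frac{\widehat f_s}{f_s}-1=\frac{\mu_s\sum_{j\leq T-s}\sum_{k\leq M_j^\alpha}\varepsilon_s(X_{j,k})}{\sum_{j\leq T-s}C^\alpha_{j,s}}
=\frac{\sum_{j\leq T-s}(M_j^\alpha)^{1/2}\Xi_{j,s}}{\bar M_s^\alpha}+\op(\alpha^{-1/2}).
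\]
Linearizing the product gives $\Delta^\alpha=\Delta^*+\op(1)$, where
\[
\Delta^*=-g(\mu_tM_i^\alpha)^{1/2}\sum_{s=t}^{T-1}\frac{\sum_{j\leq T-s}(M_j^\alpha)^{1/2}\Xi_{j,s}}{\bar M_s^\alpha}.
\]
Given $M^\alpha$, the summands with indices $s$ and $s'$ have covariance $\Sigma_{s,s'}/\bar M^\alpha_{\min(s,s')}$. Put $\omega=(a^2+\gamma^2)^{1/2}$. Given $(G,M^\alpha)$, the variable $aG'+\Delta^*$ is then $\Normal(0,\omega(M^\alpha)^2)$. It can be written as $\omega(M^\alpha)G''$ with $G''$ standard normal and independent of $(G,M^\alpha)$. Inserting Theorem \ref{thm:moments} into \eqref{eq:split} proves \eqref{eq:main}.

(b) The function $\omega$ is continuous and invariant under scaling, so $L^\alpha=O_{\P}(1)$ by (a). Let $\widetilde\Lambda$ be $M^\alpha/\alpha$ with its $i$th coordinate replaced by $(\tau V^\alpha/2)^2/\alpha$. Then $\widetilde\Lambda=M^\alpha/\alpha+\op(1)$, and $L^\alpha=\widetilde L+\op(1)$ with
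\[
\widetilde L=c^2+b^2e_2+2be_1\omega(\widetilde\Lambda)G''+\omega(\widetilde\Lambda)^2(G'')^2.
\]
Let $\psi$ be continuous with compact support in $(0,\infty)^T$. The variables $\widetilde L\psi(\widetilde\Lambda)$ have bounded second moments. The vector $\widetilde\Lambda$ is a function of $V^\alpha$ and $(M_j^\alpha)_{j\neq i}$, and $e_2$ is the conditional mean of $G^2$ given these variables. Hence
\[
\E[\widetilde L\psi(\widetilde\Lambda)]=\E\big[\big(c^2+b^2G^2+\omega(\widetilde\Lambda)^2\big)\psi(\widetilde\Lambda)\big]\to\E[\ell(\Lambda)\psi(\Lambda)],
\]
because $(G,\widetilde\Lambda)\distr(G,\Lambda)$ with independent components. Every subsequential limit thus satisfies $\E[L\psi(\Lambda)]=\E[\ell(\Lambda)\psi(\Lambda)]$. Since $L\geq0$, this proves (b).

(c) With sums over $j\leq T-s$,
\begin{align*}
(T-s-1)\widehat\sigma_s^2
&=\sum_j\frac{(C^\alpha_{j,s+1}-f_sC^\alpha_{j,s})^2}{C^\alpha_{j,s}}-\frac{\big(\sum_j(C^\alpha_{j,s+1}-f_sC^\alpha_{j,s})\big)^2}{\sum_jC^\alpha_{j,s}}\\
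&=\frac{\mu_{s+1}^2}{\mu_s}\bigg(\sum_j\Xi_{j,s}^2-\Big(\sum_j(M_j^\alpha/\bar M_s^\alpha)^{1/2}\Xi_{j,s}\Big)^2\bigg)+\op(1).
\end{align*}
Given positive counts, the expression in large parentheses is the squared length of the projection of $(\Xi_{j,s})_j$ on a hyperplane. Its law is $\Sigma_{s,s}\chi^2_{T-s-1}$, as in the proof of \cite[Theorem 1]{EL}. Finally, by the law of large numbers, \eqref{eq:Lhat} with $\sigma_s^2$ in place of $\widehat\sigma_s^2$ equals
\[
\frac{\mu_T^2}{\mu_t}\sum_{s=t}^{T-1}\Sigma_{s,s}\Big(1+\frac{M_i^\alpha}{\bar M_s^\alpha}\Big)+\op(1).
\]
Since $\xi=\mu_T\mu_t^{-1/2}\sum_{s=t}^{T-1}\varepsilon_s$, the leading term is $\ell(M^\alpha/\alpha)$ when these residuals are uncorrelated.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
(a) The hypothesis gives $\theta_M-2\sqrt{n_\alpha}/\tau\distr\zeta/\tau$ and forces $\Lambda_i$ to be constant. Subtracting a constant from $V^\alpha$ does not change $e_1$ or $e_2$. The functions $\varphi,\varphi',\varphi''$ are bounded and Lipschitz. So the density of $V^\alpha-2\sqrt{n_\alpha}/\tau$ and its first two derivatives converge uniformly to those of $V$, whose density is positive. The ratios in \eqref{eq:tweedie} therefore converge locally uniformly after centering. Now apply the extended continuous mapping theorem to \eqref{eq:main}.

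(b) If $\zeta\sim\Normal(0,\kappa)$, put $J=1/(1+\kappa/\tau^2)=(1-\rho)/(1-\rho+\kappa\rho)$. Then $\E[G\mid V]\sim\Normal(0,J)$ and $\var(G\mid V)=1-J$. The limit in (a) becomes
\[
c^2+b^2(1-J)+\big(a^2+b^2J+\gamma^2(\Lambda)\big)\chi_1^2,
\]
which is \eqref{eq:limit}. For diffuse counts, \eqref{eq:equiv} and \eqref{eq:main} give the same expression with $J=0$. In both cases $e_2-e_1^2\prob1-J$, so the statement on the conditional variance follows from Theorem \ref{thm:moments}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
By Theorem \ref{thm:moments}, the quantities in (i), (ii) and (iii) are equal, up to $\op(1)$, to
\[
aG'+be_1,\qquad c^2+b^2(e_2-e_1^2),\qquad c^2+b^2e_2+2abG'e_1+a^2(G')^2.
\]
Together with \eqref{eq:equiv}, this shows that (iv) implies the other three conditions.

For the converses, note that these three expressions have bounded moments of all orders. If (i) holds, the second moment $a^2+b^2\E[e_1^2]$ of the first expression tends to zero. If (ii) holds, the mean $\sigma^2_{t,r}-a^2-b^2\E[e_1^2]$ of the second tends to $\sigma^2_{t,r}$. If (iii) holds, the variance of the third tends to zero. Its terms are uncorrelated, so this variance is
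\[
b^4\E[(e_2-1)^2]+4a^2b^2\E[e_1^2]+2a^4.
\]
In each case (iv) follows from \eqref{eq:equiv}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:single}]
(a) Let $s<s'\leq T-1$. The residual $\varepsilon_s$ vanishes outside $\{D\leq s+1\}$, and on that event $\varepsilon_{s'}=Z(1/\mu_{s'+1}-1/\mu_{s'})$. Hence, as in the proof of \cite[Theorem 2]{EL},
\[
\Sigma_{s,s'}=\Big(\frac1{\mu_{s'+1}}-\frac1{\mu_{s'}}\Big)\Big(\frac{\E[X(s+1)^2]}{\mu_{s+1}}-\frac{\E[X(s)^2]}{\mu_s}\Big).
\]
The last factor is zero if $\nu_1=\dots=\nu_{T-1}$.

(b) We have $\sqrt{\mu_t}\,\xi=ZI\{t<D\leq r\}-(g-1)X(t)$. The first term is supported on $\{Y=0\}$ and is thus orthogonal to $\cH$. The second belongs to $\cH$, and $\langle X(t),h\rangle=\mu_t$. Therefore $\sqrt{\mu_t}\,\xi_0=-(g-1)(X(t)-\mu_th/\rho)$ and
\[
a^2=(g-1)^2\Big(\frac{\E[X(t)^2]}{\mu_t}-\frac{\mu_t}\rho\Big),\qquad b^2=\frac{(g-1)^2\mu_t}{\rho(1-\rho)}>0.
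\]
Insert these values into \eqref{eq:limit}.

(c) If $Z$ has a density, the law of $S_t$ restricted to the event that claim $k$ has delay $k$ for $k=1,\dots,t$ is nonzero and absolutely continuous. So Proposition \ref{prop:H}(b) applies in both cases, and the variables $ZI\{D=s\}$, $s\leq t$, form an orthogonal basis of $\cH$. It follows that $h=\sum_{s\leq t}ZI\{D=s\}/\nu_s$, which gives $\rho$. The calculation in (b) holds for every $r>t$. It shows that $b\neq0$, and that $a=0$ exactly when $h$ is proportional to $X(t)$, that is, when $\nu_1=\dots=\nu_t$. Theorem \ref{thm:iff} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{DKS} A. Dembo, A. Kagan and L. A. Shepp (2001). Remarks on the maximum correlation coefficient. \emph{Bernoulli} 7, 343--350.

\bibitem{Efron} B. Efron (2011). Tweedie's formula and selection bias. \emph{Journal of the American Statistical Association} 106, 1602--1614.

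\bibitem{ES} B. Efron and C. Stein (1981). The jackknife estimate of variance. \emph{Annals of Statistics} 9, 586--596.

\bibitem{EL} N. Engler and F. Lindskog (2024). Mack's estimator motivated by large exposure asymptotics in a compound Poisson setting. \emph{ASTIN Bulletin} 54, 310--326. arXiv:2310.12056.

\bibitem{Holst} L. Holst (1979). Two conditional limit theorems with applications. \emph{Annals of Statistics} 7, 551--557.

\bibitem{Janson} S. Janson (2001). Moment convergence in conditional limit theorems. \emph{Journal of Applied Probability} 38, 421--437.

\bibitem{JMS} A. H. Jessen, T. Mikosch and G. Samorodnitsky (2011). Prediction of outstanding payments in a Poisson cluster model. \emph{Scandinavian Actuarial Journal} 2011, 214--237.

\bibitem{Kallenberg} O. Kallenberg (2002). \emph{Foundations of Modern Probability}, 2nd ed. Springer.

\bibitem{LY} L. Le Cam and G. L. Yang (1988). On the preservation of local asymptotic normality under information loss. \emph{Annals of Statistics} 16, 483--520.

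\bibitem{Mack} T. Mack (1993). Distribution-free calculation of the standard error of chain ladder reserve estimates. \emph{ASTIN Bulletin} 23, 213--225.

\bibitem{MV} T. Mack and G. Venter (2000). A comparison of stochastic models that reproduce chain ladder reserve estimates. \emph{Insurance: Mathematics and Economics} 26, 101--107.

\bibitem{MM} M. Matsui and T. Mikosch (2010). Prediction in a Poisson cluster model. \emph{Journal of Applied Probability} 47, 350--366.

\bibitem{Norberg} R. Norberg (1993). Prediction of outstanding liabilities in non-life insurance. \emph{ASTIN Bulletin} 23, 95--115.

\bibitem{RV} A. E. Renshaw and R. J. Verrall (1998). A stochastic model underlying the chain-ladder technique. \emph{British Actuarial Journal} 4, 903--923.

\bibitem{Rudin} W. Rudin (1991). \emph{Functional Analysis}, 2nd ed. McGraw-Hill.

\bibitem{SJ} J. Steinmetz and C. Jentsch (2023). Bootstrap consistency for the Mack bootstrap. arXiv:2303.05913.

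\bibitem{VO} R. Van Oirbeek (2026). What paid triangles identify about reserve uncertainty: information boundaries in loss reserving. arXiv:2610.41087.

\bibitem{VV} R. Van Oirbeek and T. Verdonck (2026). Conditional prediction for macro-level claims reserving: what a single paid triangle identifies. arXiv:2605.15896.

\bibitem{Verrall} R. J. Verrall (2000). An investigation into stochastic claims reserving models and the chain-ladder technique. \emph{Insurance: Mathematics and Economics} 26, 91--99.

\end{thebibliography}

\end{document}
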